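# Finite Width Suffices: Perturbed Gradient Descent Maximizes the Margin of ReLU Nets in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Lee, Liu and Ma showed that the global minimizer of a weakly regularized ReLU net approaches the maximum margin. They also showed that gradient flow with neuron re-initialization approaches the global minimum for two-layer nets with smooth neurons and infinite width, and left finite networks open. We prove that gradient descent with momentum, weight decay and re-initialization comes within $\delta$ of the maximum margin over two-layer ReLU nets of all widths. This holds for any $n$ points in the unit ball of $\mathbb R^d$ on which that margin exceeds $\delta$. It takes $e^{O(1/\delta^2)}\,\mathrm{polylog}(nd)$ neurons and $\mathrm{poly}(1/\delta,\log nd)$ steps, so for fixed $\delta$ the total work is nearly linear in the size of the data. Under Gap-ETH, no algorithm improves the exponent $1/\delta^2$. At every fixed depth $q$, the same method applied to a multi-branch net comes within $\delta$ of the margin of the best depth-$q$ net. The proof has two new ingredients: i) a random neuron grows with a probability that is independent of the dimension, even though it is almost orthogonal to the direction it is needed in; ii) momentum makes backpropagation obey a quantitative chain rule across ReLU kinks.

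## 1 Introduction

Margin theory explains why a regularized neural net can generalize better than its tangent kernel. Wei, Lee, Liu and Ma [WLLM19] proved that the global minimizer of the weakly regularized logistic loss approaches the maximum normalized margin at any depth. They deduced a width-free generalization bound.

Using this bound requires an algorithm that reaches the global optimum. They analyzed gradient flow in which a small fraction of the neurons is continually re-initialized, and proved convergence in polynomial time. That theorem requires infinitely many neurons, excludes the ReLU, and is applied only to two layers. Their conclusion proposes optimizing the margin of finite networks as future work.

There is an apparent obstruction. Their proof relies on fresh neurons landing in a small spherical cap around a descent direction. In $d$ dimensions such a cap has measure $e^{-\Omega(d)}$. A finite version of the argument therefore needs exponential width, even when the margin and the accuracy are constants. We show that for ReLU nets this dependence on the dimension is unnecessary.

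**Theorem 1.1** (Informal, see Theorems 2.2 and 3.1). *Take any $n$ labeled points in the unit ball of $\mathbb R^d$ whose maximum margin $\gamma^\star$, over two-layer ReLU nets of all widths, exceeds $\delta$. On a two-layer ReLU net of width $e^{O(1/\delta^2)}\,\mathrm{polylog}(nd)$, perturbed gradient descent reaches margin $\gamma^\star-\delta$ in $\mathrm{poly}(1/\delta,\log nd)$ steps.*

The algorithm takes discrete steps on the exact ReLU and trains both layers. It may start from a spurious local minimum. Narrower nets also succeed if unsuccessful perturbations are undone: at any width $m\ge\mathrm{poly}(1/\delta,\log nd)$, the number of steps is multiplied by $1+e^{O(1/\delta^2)}/m$. In this bound, over-parametrization gives a linear parallel speedup.

The remaining exponential factor is unavoidable.

**Theorem 1.2** (Informal, see Theorem 4.2). *Under Gap-ETH, no algorithm finds a two-layer net of margin $\gamma^\star-\delta$ in time $e^{o(1/\delta^2)}\,\mathrm{poly}(n,d)$.*

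The analysis extends to deep nets arranged in normalized parallel branches.

**Theorem 1.3** (Informal, see Theorem 3.1 and Corollary 3.2). *Fix a depth $q$. With $e^{\mathrm{poly}(1/\delta)}\,\mathrm{polylog}(nd)$ branches and $\mathrm{poly}(1/\delta,\log nd)$ steps, perturbed gradient descent comes within $\delta$ of the margin of the best fully connected depth-$q$ ReLU net of any width. The trained net satisfies the generalization bound that [WLLM19] prove for the global optimum, up to a constant.*

These results have three limitations. The polynomials have large degrees, which we have not optimized. When the margin is of order $d^{-1/2}$, as in the example of [WLLM19], the width is exponential in $d$; Theorem 1.2 says that this cannot be avoided in general. For $q\ge3$ we train a multi-branch architecture, and make no claim about training the fully connected one.

### 1.1 Additional Related Work

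Gradient descent on homogeneous nets approaches stationary points of the margin problem [LL20], and these need not be globally optimal [VSS22]. Chizat and Bach [CB18, CB20] prove global optimality at infinite width, provided that the flow converges. Petit, Poon and Peyré [PPP26] extend such conditional results beyond homogeneous neurons. The finite-width global guarantees of [Chi22a, Tel23] cover the sphere with neurons, so the width is exponential in $d$. Ji and Telgarsky [JT20] obtain polylogarithmic width, with the margin of the tangent kernel as the benchmark. Tsipory et al. [TGH+26] analyze Langevin training of deep nets through a lower bound on the tangent kernel.

Mean-field Langevin dynamics converges at a rate given by a log-Sobolev constant [NWS22, Chi22b]. The general bounds on this constant are exponential in the inverse temperature, and they do not directly cover unbounded two-homogeneous neurons [WMC24]. The closest result in this line is due to Mousavi-Hosseini, Wu and Erdogdu [MWE24]. They learn multi-index models with a bounded smooth activation and frozen output weights. Both their width and their number of steps are exponential in an effective dimension.

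Outside gradient descent, Bach [Bac17] reduces training to an oracle for the best neuron. Pilanci and Ergen [PE20] solve the two-layer problem exactly in time exponential in the rank of the data. Zhang, Lee, Wainwright and Jordan [ZLWJ15] combine random search with boosting, in time polynomial in $n,d$ and exponential in a power of the inverse margin. Theirs is the closest precedent for the form of our running time. Hardness results include NP-hardness of regularized training [WP23] and a Gap-ETH lower bound for fitting a single ReLU [GKMR21].

Several ideas below are borrowed. The argument that either the loss falls or a small neuron grows exponentially is from [WLLM19]. Organizing perturbations into epochs follows [JGN+17], and resetting weak neurons is used in practice [SACE23]. Parallel homogeneous branches appear in [HV15]. Bolte and Pauwels [BP21] prove an exact chain rule for backpropagation along absolutely continuous curves; we need a quantitative version for discrete steps. Momentum [CMO23] and differences of convex functions [KL23] have each been used in other algorithms for nonsmooth optimization.

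### 1.2 Notation

We write $\phi(t)=\max(t,0)$, applied coordinatewise. The norm $\|\cdot\|$ is the Euclidean norm of all entries of a vector, matrix or tuple. The data are $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$, and the labels are $y_i\in\{-1,+1\}$. Logarithms are natural. Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide universal constants. Upper bounds on running time count exact real operations.

## 2 Perturbed Gradient Descent Finds Near-Global Optimizers at Finite Width

We treat all depths together. Fix a depth $q\ge2$ and a branch width $b\ge1$. A *branch* has parameters $\theta=(U,w)$. Here $U\in\mathbb R^{b\times d}$ and $w=(W_2,\dots,W_q)$, with $W_q\in\mathbb R^{1\times b}$ and the other matrices in $\mathbb R^{b\times b}$. A net $\Theta=(\theta_1,\dots,\theta_m)$ computes

$$
f(x;\Theta)=\sum_{j=1}^m h(w_j,U_jx),\qquad
h(w,z)=\frac{(q-1)^{(q-1)/2}}{\|w\|^{q-2}}\,W_q\phi(\cdots W_2\phi(z)\cdots),
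$$

where $h(0,z)=0$. The normalization makes each branch two-homogeneous. **For $q=2$ and $b=1$, this is the ordinary two-layer net $\sum_jw_j\phi(u_j^\top x)$.**

Gradients are those computed by backpropagation with $\phi'(0)=0$. For $q\ge3$ we set $\nabla h(0,z)=0$. Let $f(\Theta)\in\mathbb R^n$ be the vector of outputs on the data. The objective is

$$
L(\Theta)=R(f(\Theta))+\lambda A(\Theta),\qquad A(\Theta)=\tfrac12\|\Theta\|^2 .
$$

**Assumption 2.1.** The loss $R:\mathbb R^n\to[0,\infty)$ is convex and differentiable. It satisfies $\|\nabla R\|_1\le1$ and $\|\nabla R(f)-\nabla R(f')\|_1\le H\|f-f'\|_\infty$.

The average logistic loss satisfies this assumption with $H=1$.

*Perturbed gradient descent* runs in epochs. An epoch starting from $\Theta$ has two parts.

1. Replace the $k$ branches of smallest norm by independent uniform samples from the sphere of radius $\rho$. Call the result $\Theta_0$.
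2. Set $P_0=-\nabla L(\Theta_0)$, take $T$ heavy-ball steps
$$
P_{t+1}=(1-\beta)P_t-\beta\nabla L(\Theta_t),\qquad \Theta_{t+1}=\Theta_t+\eta P_{t+1},
$$
and return $\Theta_T$.

We compare with nets $\Theta'$ that have any number of branches, after perturbing their outputs by a fraction $\delta$ of their norm:

$$
L^\star_\delta=\inf_{\Theta'}\ \max_{\|e\|_\infty\le\delta A(\Theta')}\ \Big[R(f(\Theta')+e)+\lambda A(\Theta')\Big].
$$

Thus $L_0^\star$ is the infinite-width global optimum. In computing $L_0^\star$ one may restrict to $A(\Theta')\le R(0)/\lambda$, so

$$
L^\star_\delta\le L^\star_0+\delta R(0)/\lambda. \tag{2.1}
$$

**Theorem 2.2.** *There is a universal constant $C$ for which the following holds under Assumption 2.1. Let $\lambda,\delta,\epsilon\in(0,1]$, let $\Theta^{\rm init}$ be any starting point, and put $D=Cq^3b^2/\delta^2$. Take an integer*

$$
Q\ge\max\big\{(2qb)^{Cq},\ 4D,\ 4\log(nd),\ H,\ 1/\lambda,\ 1/\epsilon,\ L(\Theta^{\rm init})\big\}.
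$$

*Suppose that $1\le k\le\lceil Qe^D\rceil$ and $m\ge kQ^{34}$. Set $\rho^2=Q^{-32}/k$, $\beta=Q^{-50}$, $\eta=Q^{-100}$ and $T=Q^{104}$. In each of the following cases, with probability at least $1-1/Q$ the final net satisfies*

$$
L(\Theta)\le L^\star_\delta+\epsilon .
$$

*(a) We take $k=\lceil Qe^D\rceil$ and run $Q^{31}$ epochs.*

*(b) We run $\lceil Q^{32}(1+e^D/k)\rceil$ epochs, and undo any epoch that increases $L$.*

By (2.1), a small enough $\delta$ gives any desired additive approximation to the global optimum. The exponent $D$ does not involve $d$, $n$ or $\lambda$. Its independence of $\lambda$ is what allows weak regularization in Section 3. The proof is in Section A.

*Proof technique for removing the dimension.* Consider two layers, and let $u^\star$ be a useful unit direction. A Gaussian vector can be written as $Su^\star+Z$, with $Z$ a typical Gaussian vector, with probability $e^{-O(S^2)}$. We take $S$ of order $1/\delta$. Since $\|Z\|\approx\sqrt d$, this neuron is almost orthogonal to $u^\star$, and weight decay initially shrinks it.

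However, $Z^\top x_i$ is typically of constant size, so the data mostly see $Su^\star$. Weight decay and momentum are linear, which lets us track the two parts separately. We show that $Z$ decays while the other part grows exponentially.

*Proof technique for the kinks.* Gradient descent may cross a ReLU kink at every step, making a first-order error each time. With momentum, the velocity changes slowly. A trajectory that repeatedly crosses the same kink must then do so at low speed. Summation by parts turns this observation into a deterministic bound on the total error, and the bound is preserved under composition of layers.

## 3 Perturbed Gradient Descent Attains the Max Margin

The benchmark is the maximum margin of fully connected depth-$q$ nets of all widths:

$$
\gamma_q^\star=\sup\Big\{\min_i\,y_i\,W_q\phi(\cdots\phi(W_1x_i)\cdots)\ :\ \prod_{l=1}^q\|W_l\|\le1\Big\}.
$$

This equals $q^{q/2}$ times the maximum margin in the normalization of [WLLM19]. For the trained net, define

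$$
\gamma(\Theta)=\min_i\,y_if(x_i;\Theta)/A(\Theta).
$$

By the AM–GM inequality, a branch computes an ordinary depth-$q$ net whose product of norms is at most $\|U\|\|w\|\le\|\theta\|^2/2$. Hence $f/A$ lies in the convex hull of the class defining $\gamma_q^\star$. For $q=2$ it lies in that class itself.

We consider two losses. The first is the average logistic loss used in [WLLM19]. The second, which gives a better dependence on $n$, is the smoothed hinge loss

$$
R(f)=\frac1H\log\Big(1+\sum_{i=1}^n e^{H(1-y_if_i)}\Big). \tag{3.1}
$$

Its gradient has $\ell_1$ norm at most $1$. Its Hessian is $H$ times the covariance of a random vector in $\{0,\pm e_1,\dots,\pm e_n\}$. It therefore satisfies Assumption 2.1.

**Theorem 3.1.** *Suppose that $0<4\delta<\gamma_q^\star$. Let $b=1$ if $q=2$, and $b=\lceil2q^2/\delta^2\rceil$ otherwise. Run either version of the algorithm in Theorem 2.2 with one of the following choices:*

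*(i) the loss (3.1), with $H=\log(n+1)/\delta^2$, $\lambda=\delta$ and $\epsilon=\delta^2$;*

*(ii) the logistic loss, with $\lambda=\epsilon=(\delta/n)^{C'/\delta}$ for a large universal constant $C'$.*

*With probability at least $1-1/Q$, the final net satisfies $\gamma(\Theta)\ge\gamma_q^\star-4\delta$.*

Suppose that $q$ is fixed and $\|\Theta^{\rm init}\|\le1$. In case (i) we can take $Q=\mathrm{poly}(1/\delta,\log nd)$. The exponent is $D=O(1/\delta^2)$ for two layers, and $D=O(q^7/\delta^6)$ in general. A step costs $O(mn(bd+qb^2))$ operations, so at the smallest allowed width the total work is $nd\,e^D\,\mathrm{poly}(Q)$. In case (ii), for fixed $\delta$, the width and the number of steps are polynomial in $n$ and $\log d$. The proof is in Section B.

### 3.1 Generalization of the Trained Net

Taking a convex hull does not change Rademacher complexity. The multi-branch architecture therefore costs nothing in the margin bound.

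**Corollary 3.2.** *Suppose that a distribution on the unit ball is separated almost surely, with margin $\gamma>0$, by a depth-$q$ ReLU net whose product of Frobenius norms is at most $1$. Apply Theorem 3.1 with $\delta=\gamma/8$ to $n$ independent samples. With probability at least $1-1/Q-\vartheta$,*

$$
\Pr[yf(x;\Theta)\le0]\lesssim\frac1\gamma\sqrt{\frac qn}+\sqrt{\frac{\log(1/\vartheta)}n}.
$$

The leading term is the one in Corollary 4.2 of [WLLM19], which concerns the exact global minimizer.

## 4 No Algorithm Improves the Two-Layer Exponent

We use the randomized Gap Exponential Time Hypothesis [Din16, MR17].

**Assumption 4.1** (Gap-ETH). There are $c_0,\alpha_0>0$ such that no randomized algorithm solves the following problem in time $O(2^{c_0M})$. Given a 3-CNF formula with $M$ clauses, decide whether it is satisfiable or every assignment falsifies at least $\alpha_0M$ clauses.

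**Theorem 4.2.** *Under Assumption 4.1, there is a constant $c>0$ such that no randomized algorithm solves the following problem in time $2^{c/\delta^2}$ times a polynomial in the input length. Given rational data in the unit ball and $0<\delta<\gamma_2^\star$, output a two-layer ReLU net of any width with $\gamma(\Theta)\ge\gamma_2^\star-\delta$.*

The reduction encodes a formula as a subspace. If the formula is satisfiable, the subspace contains a sign vector. Otherwise, all its vectors are far from being flat. Encodings of this kind appear in hardness results for Grothendieck-type problems [BRS15]. Ours has dimension $O(M)$, and the margins in the two cases differ by $\Omega(M^{-1/2})$. Details are in Section C.

## 5 Conclusion

Re-initializing neurons suffices for near-global optimization of finite ReLU nets. The width required is exponential in a power of the inverse accuracy and only polylogarithmic in the dimension. For two layers, this makes gradient descent an approximation scheme for the maximum margin whose exponent is optimal under Gap-ETH. The best exponent at larger depths remains open, as does whether momentum can be removed.

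## A Missing Proofs in Section 2

### A.1 Detailed Setup

Throughout Section A, $\lesssim$ and $O(\cdot)$ hide factors of size $(2qb)^{O(q)}$. We choose $C$ last, so that $Q$ exceeds each hidden factor by a large constant. Note that $\eta T=Q^4$, $1/\delta\le Q$ and $\log(kd)\le Q$.

**Bounds for a branch.** We have

$$
|h|\le\|w\|\|z\|,\qquad\|\nabla_zh\|\le\|w\|,\qquad\|\nabla_wh\|\le2q\|z\|, \tag{A.1}
$$

$$
\langle\nabla_zh,z\rangle=\langle\nabla_wh,w\rangle=h. \tag{A.2}
$$

To check (A.1), write $h$ as $\|w\|$ times an ordinary net with weights $\sqrt{q-1}\,w/\|w\|$. The squared norms of these $q-1$ matrices sum to $q-1$. By AM–GM, the product of all their norms is at most $1$, and the product of all but one is at most $\sqrt e$. This gives the first two bounds, and also $\|\nabla_wh\|\le(1+\sqrt e(q-1))\|z\|$.

These estimates hold for every activation pattern, so they also bound the Lipschitz constants of $h$. Equation (A.2) follows from $\phi'(t)t=\phi(t)$. In particular, $|f(x_i;\Theta)|\le A(\Theta)$, and both $\|\nabla f(x_i;\Theta)\|$ and $\|\nabla L(\Theta)\|$ are $O(\|\Theta\|)$.

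**Properties of momentum.** Suppose that $p_0=F_0$ and $p_{t+1}=(1-\beta)p_t+\beta F_t$. Then $p_{t+1}$ is a convex combination of the $F_s$ with $s\le t$, and the mean of $t-s$ under these weights is at most $1/\beta$. Moreover, $F_t=p_{t+1}+\frac{1-\beta}\beta(p_{t+1}-p_t)$. Taking the inner product with $p_{t+1}$ and telescoping gives

$$
\sum_{t<\tau}\langle F_t,p_{t+1}\rangle\ge\sum_{t<\tau}\|p_{t+1}\|^2-\frac{\|p_0\|^2}{2\beta}. \tag{A.3}
$$

**One epoch.** Fix an epoch that starts from $\Theta$ with $L(\Theta)\le2Q$. Let $f=f(\Theta)$ and $r=\nabla R(f)$, both taken before re-initialization. Let $f_t=f(\Theta_t)$ and $r_t=\nabla R(f_t)$. Define

$$
G(\theta)=-\sum_ir_i\,h(w,Ux_i),\qquad\Gamma=\max_{\|U\|=\|w\|=1}G(U,w).
$$

Since $h$ is odd in $W_q$, we have $0\le\Gamma\le\|r\|_1$. By homogeneity, $G(\theta)\le\Gamma\|\theta\|^2/2$.

### A.2 Proof Outline of Theorem 2.2

For a finite sequence $v=(v_0,\dots,v_\tau)$, define

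$$
\operatorname{bend}(v)=\max_{t<\tau}\|v_{t+1}-v_t\|+\sum_{0<t<\tau}\|v_{t+1}-2v_t+v_{t-1}\|.
$$

The first lemma says that backpropagation is accurate along any sequence with small bend.

**Lemma A.1.** *If $v_t=(w_t,z_t)$ and $\|v_t\|\le M$ for all $t$, then*

$$
\sum_{t<\tau}\big|h(v_{t+1})-h(v_t)-\langle\nabla h(v_t),v_{t+1}-v_t\rangle\big|\lesssim M\operatorname{bend}(v).
$$

It yields a descent inequality whose error does not depend on the width.

**Lemma A.2.** *For every $\tau\le T$, we have $\|\Theta_\tau\|\le3Q$ and*

$$
L(\Theta_\tau)+\eta\sum_{t=1}^\tau\|P_t\|^2\le L(\Theta)+Q^{-30}.
$$

We say that the epoch *stalls* if $L(\Theta_T)>L(\Theta)-Q^{-30}$.

**Lemma A.3.** *If the epoch stalls, then $\|r_t-r\|_1\lesssim Q^{-11}$ for all $t\le T$. If in addition $\Gamma\le\lambda+\delta\|r\|_1$, then $L(\Theta)\le L_\delta^\star+\epsilon/2$.*

It remains to treat the case where $\Gamma$ is large. Put $\kappa=Q^{-2}/20$. Call a nonzero branch $\theta$ a *seed* if it has a decomposition $\theta=V+(Z,0)$, with $Z\in\mathbb R^{b\times d}$, for which $N=\|V\|$ and $a=\sum_i|r_i|\|Zx_i\|$ satisfy

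$$
G(\theta)-\tfrac\lambda2N^2\ge3\kappa N^2+aN, \tag{A.4}
$$

$$
a\le N,\qquad\max_i\|Zx_i\|\le QN,\qquad\frac{\|\theta\|}{2\sqrt d}\le N\le2\|\theta\|. \tag{A.5}
$$

The regularizer in (A.4) is charged only to $V$, which may be a vanishing fraction of $\theta$. Positive multiples of seeds are seeds.

**Lemma A.4.** *If $\Gamma>\lambda+\delta\|r\|_1$, then each fresh branch is a seed with probability at least $e^{-D}$.*

**Lemma A.5.** *If some fresh branch is a seed, then the epoch does not stall.*

*Proof of Theorem 2.2.* By Lemma A.2, an epoch increases $L$ by at most $Q^{-30}$. Hence every epoch starts with $L\le2Q$, in both (a) and (b).

Suppose that an epoch starts above the level $L_\delta^\star+\epsilon/2$. If $\Gamma\le\lambda+\delta\|r\|_1$, it cannot stall, by Lemma A.3. Otherwise, Lemmas A.4 and A.5 show that it stalls with conditional probability at most $\exp(-ke^{-D})$. Since $L\ge0$ and $L(\Theta^{\rm init})\le Q$, a total decrease of $Q=Q^{31}\cdot Q^{-30}$ is enough to reach the level.

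In case (a), except with probability $Q^{31}e^{-Q}\le1/Q$, no epoch that starts above the level stalls. The level is then reached, and afterwards it is never exceeded by more than $Q^{-30}\le\epsilon/2$.

In case (b), $L$ never increases from one epoch to the next. Above the level, each epoch avoids stalling with probability at least $1-\exp(-ke^{-D})\ge(1+e^D/k)^{-1}$. The expected number of epochs needed is therefore at most $Q^{31}(1+e^D/k)$. Markov's inequality completes the proof. ∎

### A.3 Missing Proofs for Theorem 2.2

We first prove the chain rule for a single convex function.

**Claim A.6.** *Let $g$ be convex, let $s_t$ be a subgradient at $v_t$ with $\|s_t\|\le1$, and put $y_t=g(v_t)$. Then*

$$
\sum_{t<\tau}|y_{t+1}-y_t-\langle s_t,v_{t+1}-v_t\rangle|\le2\operatorname{bend}(v),\qquad\operatorname{bend}(y)\le3\operatorname{bend}(v).
$$

*Proof.* Write $d_t=v_{t+1}-v_t$. By convexity,

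$$
\langle s_t,d_t\rangle\le y_{t+1}-y_t\le\langle s_{t+1},d_t\rangle .
$$

The sum in the claim is therefore at most

$$
\sum_{t<\tau}\langle s_{t+1}-s_t,d_t\rangle=\langle s_\tau,d_{\tau-1}\rangle-\langle s_0,d_0\rangle-\sum_{0<t<\tau}\langle s_t,d_t-d_{t-1}\rangle\le2\operatorname{bend}(v).
$$

The same inequalities give $|y_{t+1}-y_t|\le\|d_t\|$ and $y_{t+1}-2y_t+y_{t-1}\ge-\|d_t-d_{t-1}\|$. The second differences of $y$ telescope to at most $2\max_t\|d_t\|$. Their absolute values thus sum to at most $2\max_t\|d_t\|+2\sum_t\|d_t-d_{t-1}\|$. ∎

*Proof of Lemma A.1.* By homogeneity, assume that $M=1$. Up to its constant factor, $h$ is computed by

$$
z^{(2)}=W_2\phi(z),\qquad z^{(l)}=W_l\phi(z^{(l-1)})/\|w\|\quad(3\le l\le q).
$$

Each $z^{(l)}$ has norm at most $\|w\|$. This is a computation graph of depth at most $3q$ and fan-in at most $qb^2+1$. Its scalar operations are:

- sums and ReLUs;
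- products of two numbers in $[-1,1]$;
- maps $B(w,y)=w_{[j]}\,y/\|w\|$, where $w_{[j]}$ is one coordinate of $w$, evaluated where $|y|\le\|w\|$.

We claim that each operation is a difference of two convex functions, and that backpropagation uses a difference of subgradients of norm $O(1)$. This is immediate for sums and ReLUs. For products, use $4st=(s+t)^2-(s-t)^2$.

For the last operation, multiply $B$ by $\chi(y/\|w\|)$, where $\chi$ is smooth, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$. The result $\tilde B$, extended by zero to $w=0$, is one-homogeneous and smooth away from the origin. At $v=(w,y)\neq0$, its Hessian has operator norm at most $C_1/\|v\|$ and annihilates $v$. Here $C_1$ is a universal constant, which we take large enough to bound $\|\nabla\tilde B\|$ as well.

The Hessian of $\|v\|$ is $1/\|v\|$ times the projection onto $v^\perp$. So $\tilde B+C_1\|\cdot\|$ is convex along lines that miss the origin, and hence everywhere by continuity. Both this function and $C_1\|\cdot\|$ are nonnegative, so both have the subgradient $0$ at the origin. This agrees with our convention at $w=0$, and proves the claim.

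For a node $y$ of the graph, write $y_t=y(v_t)$ and define

$$
\operatorname{err}(y)=\operatorname{bend}(y)+\sum_{t<\tau}|y_{t+1}-y_t-\langle\nabla y(v_t),v_{t+1}-v_t\rangle|.
$$

An input coordinate has $\operatorname{err}\le\operatorname{bend}(v)$. For any other node, apply Claim A.6 to its two convex parts, along the sequence of values of its parents. Backpropagation combines the parents' gradients with coefficients given by the difference of the two subgradients. Hence $\operatorname{err}(y)$ is at most $(2qb)^{C_2}$ times the largest error of a parent, for a universal $C_2$. Induction over the depth proves the lemma. ∎

*Proof of Lemma A.2.* We have $\|\Theta\|^2\le2L(\Theta)/\lambda\le4Q^2$. The removed branches therefore have total squared norm at most $4Q^2k/m\le4Q^{-32}$. The new branches have total squared norm $Q^{-32}$. So re-initialization changes each output, the squared norm, and $L$ by $O(Q^{-32})$. This proves the case $\tau=0$.

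Now assume that $\|\Theta_t\|\le3Q$ for all $t<\tau$. For these $t$,

$$
\|P_{t+1}\|\lesssim Q,\qquad\|P_{t+1}-P_t\|\lesssim\beta Q,\qquad\|f_{t+1}-f_t\|_\infty\lesssim\eta Q^2 .
$$

Let $M_j$ be the largest norm of branch $j$ up to time $\tau$, and let $B_j$ be the bend of its trajectory. Minkowski's inequality gives

$$
\Big(\sum_jM_j^2\Big)^{1/2}\le\|\Theta_0\|+\eta\sum_{t<\tau}\|P_{t+1}\|\lesssim Q^5,
$$

$$
\Big(\sum_jB_j^2\Big)^{1/2}\le\eta\|P_1\|+2\eta\sum_{t<\tau}\|P_{t+1}-P_t\|\lesssim\beta Q^5.
$$

Put $e_{t,i}=f_{t+1,i}-f_{t,i}-\eta\langle\nabla f(x_i;\Theta_t),P_{t+1}\rangle$. The map $(U,w)\mapsto(w,Ux_i)$ is a linear contraction. Lemma A.1 and Cauchy–Schwarz therefore give $\sum_t|e_{t,i}|\lesssim\beta Q^{10}$ for each $i$. Also,

$$
\sum_i\max_{t\le\tau}|r_{t,i}|\le1+H\sum_{t<\tau}\|f_{t+1}-f_t\|_\infty\lesssim Q^7.
$$

It follows that $\sum_t|\langle r_t,e_t\rangle|\lesssim\beta Q^{17}=Q^{-33}$. The second-order terms of $R$ and of the regularizer sum to $O(T\eta^2Q^5)=O(\eta Q^9)$. Hence

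$$
L(\Theta_\tau)\le L(\Theta_0)+\eta\sum_{t<\tau}\langle\nabla L(\Theta_t),P_{t+1}\rangle+O(Q^{-33}).
$$

Apply (A.3), noting that $\eta\|P_0\|^2/\beta\lesssim Q^{-48}$. This proves the descent inequality. In particular $L(\Theta_\tau)\le2Q+1$, which implies $\|\Theta_\tau\|\le3Q$ and closes the induction. ∎

The rule for choosing which branches to replace enters only in the first paragraph of this proof. They may instead be chosen uniformly at random, as in [WLLM19]. By Markov's inequality, Theorem 2.2(a) then holds for $m\ge kQ^{66}$, with failure probability $2/Q$.

*Proof of Lemma A.3.* In a stalled epoch, Lemma A.2 gives $\eta\sum_{t=1}^T\|P_t\|^2\le2Q^{-30}$. By Cauchy–Schwarz, $\|\Theta_t-\Theta_0\|\lesssim Q^{-13}$. Therefore $\|f_t-f\|_\infty\lesssim Q^{-12}$ and $\|r_t-r\|_1\lesssim Q^{-11}$.

Let $\sigma=\langle r,f\rangle+\lambda A(\Theta)$. By (A.2) and the bound $\|f_t\|_\infty\lesssim Q^2$,

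$$
\langle\nabla L(\Theta_t),\Theta_t\rangle=2\langle r_t,f_t\rangle+2\lambda A(\Theta_t)=2\sigma+O(Q^{-9}).
$$

The same estimate holds for $\langle\nabla L(\Theta_t),\Theta_0\rangle$. The vector $(\Theta_0-\Theta_T)/Q^4$ is a convex combination of these gradients, and its inner product with $\Theta_0$ is $O(Q^{-16})$. Thus $|\sigma|\lesssim Q^{-9}$, and so $|\sigma|\le\epsilon/2$.

Now take any $\Theta'$, with outputs $f'$ and $A'=A(\Theta')$. Then $\langle r,f'\rangle\ge-\Gamma A'$. Choose $e=\delta A'\operatorname{sign}(r)$. By convexity of $R$,

$$
R(f'+e)+\lambda A'\ \ge\ R(f)-\langle r,f\rangle+(\lambda+\delta\|r\|_1-\Gamma)A'\ \ge\ L(\Theta)-\sigma .
$$

Taking the infimum over $\Theta'$ proves the lemma. ∎

*Proof of Lemma A.4.* Seeds form a cone, so it suffices to consider a standard Gaussian $\theta$. Let $(U^\star,w^\star)$ attain $\Gamma$. Put $S=100q^{3/2}b/\delta$, and write

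$$
\theta=(SU^\star+Z,\ Sw^\star+\zeta).
$$

Let $\mathcal K$ be the set of pairs $(Z,\zeta)$ that satisfy

$$
a\le8\sqrt b\,\|r\|_1,\quad\|\zeta\|^2\le8qb^2,\quad\|Z\|^2\le8bd,\quad\max_i\|Zx_i\|\le\sqrt b+\sqrt{2\log(8n)}.
$$

Under the centered Gaussian measure $\mu$, each condition fails with probability at most $1/8$. This follows from Markov's inequality for the first three conditions, and from Gaussian concentration for the last. So $\mu(\mathcal K)\ge1/2$.

The set $\mathcal K$ is symmetric under negation. With $v=S(U^\star,w^\star)$, we get

$$
\mu(v+\mathcal K)=e^{-\|v\|^2/2}\int_{\mathcal K}\cosh\langle v,\xi\rangle\,d\mu(\xi)\ge\tfrac12e^{-S^2}\ge e^{-D}.
$$

We check that every $\theta\in v+\mathcal K$ is a seed, with $V=(SU^\star,w)$ and $w=Sw^\star+\zeta$. Since $\|\zeta\|\le S/50$, we have $S\le N\le\sqrt3S\le2\|w\|$. Also $\|\theta\|\le N+\sqrt{8bd}\le2\sqrt d\,N$. Together with the definition of $\mathcal K$, these bounds give (A.5).

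The hypothesis implies that $\lambda\le\|r\|_1$. Using the Lipschitz bounds (A.1), first in $w$ and then in $z$, we obtain

$$
G(\theta)\ge\Gamma S^2-2qS\|\zeta\|\|r\|_1-aN,\qquad\tfrac\lambda2N^2\le\lambda S^2+2S\|\zeta\|\|r\|_1 .
$$

Consequently,

$$
G(\theta)-\tfrac\lambda2N^2-aN\ge\|r\|_1S\big(\delta S-9q^{3/2}b-28\sqrt b\big)\ge\tfrac12\lambda\delta S^2\ge3\kappa N^2 .
$$

This is (A.4). ∎

*Proof of Lemma A.5.* Suppose that the epoch stalls, and let $\theta_t=(U_t,w_t)$ be the trajectory of a fresh seed $\theta_0=V_0+(Z,0)$. We show that it grows beyond the bound in Lemma A.2.

**Splitting the trajectory.** Define $c_0=\pi_0=1$ and

$$
\pi_{t+1}=(1-\beta)\pi_t+\beta c_t,\qquad c_{t+1}=c_t-\eta\lambda\pi_{t+1}.
$$

We claim that $0<\pi_{t+1}\le2c_t$. This is true for $t=0$. If it holds at $t-1$, then $c_t\ge(1-2\eta)c_{t-1}>0$. Since $4\eta\le\beta$, it follows that

$$
0<\pi_{t+1}\le\Big(\frac{2(1-\beta)}{1-2\eta}+\beta\Big)c_t\le2c_t .
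$$

Thus $c_t$ is positive and decreasing. Its first differences have size at most $\eta$, and its second differences have size at most $\eta\beta$.

Put $\tilde Z=(Z,0)$ and $V_t=\theta_t-c_t\tilde Z$. Let $G_t$ be defined like $G$, with $r_t$ in place of $r$. By linearity of the update,

$$
V_{t+1}=V_t+\eta p_{t+1},\qquad p_{t+1}=(1-\beta)p_t+\beta F_t,\qquad F_t=\nabla G_t(\theta_t)-\lambda V_t,
$$

with $p_0=F_0$. Define

$$
N_t=\|V_t\|,\qquad a_t=c_ta,\qquad E_t=G(\theta_t)-\tfrac\lambda2N_t^2,\qquad\bar F_t=\nabla G(\theta_t)-\lambda V_t.
$$

Since $\|w_t\|\le N_t$, equations (A.1) and (A.2) give

$$
|\langle\nabla G(\theta_t),\tilde Z\rangle|\le aN_t,\qquad\langle\bar F_t,V_t\rangle\ge2E_t-a_tN_t. \tag{A.6}
$$

Whenever $N_t\ge N_0$, equations (A.1) and (A.5) and Lemma A.3 give

$$
\|\bar F_t\|\lesssim N_t+a\lesssim N_t,\qquad\|F_t-\bar F_t\|\lesssim Q^{-11}(N_t+QN_0)\lesssim Q^{-10}N_t. \tag{A.7}
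$$

By (A.5), $\|Z\|\le3\rho$ and $N_0\ge\rho/(2\sqrt d)$. Hence $N_t\le4Q$ for all $t\le T$, and $\log(4Q/N_0)\le Q$.

**An invariant.** Let $\nu=\kappa/Q$, and define

$$
\psi(N)=N^2\big(2\kappa-\nu\log(N/N_0)\big)\qquad\text{for }N_0\le N\le4Q.
$$

On this interval, $\psi(N)\ge\kappa N^2$, $|\psi'(N)|\lesssim N$ and $|\psi''(N)|\lesssim1$. Also $2\psi(N)/N=\psi'(N)+\nu N$. We prove by induction that

$$
N_0\le\dots\le N_t\qquad\text{and}\qquad E_t\ge\psi(N_t)+a_tN_t. \tag{A.8}
$$

The case $t=0$ follows from (A.4). Assume (A.8) for all $t<\tau$. By (A.7), for these $t$ we have $\|p_{t+1}\|\lesssim N_t$ and $\|p_{t+1}-p_t\|\lesssim\beta N_t$.

**The norm grows.** Let $s\le t<\tau$. Equations (A.6)–(A.8) give

$$
\langle F_s,V_s\rangle\ge2\psi(N_s)+a_sN_s-O(Q^{-10})N_s^2 .
$$

We have $\|V_t-V_s\|\lesssim\eta(t-s)N_t$ and $a_t\le a_s\le N_0$. Therefore

$$
\langle F_s,V_t\rangle\ge2\psi(N_t)+a_tN_t-O\big(Q^{-10}+\eta(t-s)\big)N_t^2 .
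$$

Average this over $s$ with the momentum weights, under which $\eta(t-s)$ has mean at most $\eta/\beta=Q^{-50}$. Convexity of the norm then gives

$$
\frac{N_{t+1}-N_t}\eta\ge\frac{\langle p_{t+1},V_t\rangle}{N_t}\ge\frac{2\psi(N_t)}{N_t}+a_t-O(Q^{-10})N_t. \tag{A.9}
$$

In particular,

$$
N_{t+1}\ge(1+\eta\kappa)N_t. \tag{A.10}
$$

Since $N_{t+1}-N_t\lesssim\eta N_t$, the right side of (A.9) is at least $\psi'(N)+\nu N/2+a_t$ for every $N\in[N_t,N_{t+1}]$. Also $\eta\|p_{t+1}\|\ge N_{t+1}-N_t$. Thus

$$
\eta\|p_{t+1}\|^2\ge\frac{(N_{t+1}-N_t)^2}{\eta}\ge\int_{N_t}^{N_{t+1}}\big(\psi'(N)+\nu N/2+a_t\big)\,dN. \tag{A.11}
$$

**The invariant is preserved.** For each $i$, the sequence $(w_t,U_tx_i)_{t\le\tau}$ has norm $O(QN_\tau)$ and bend $O(\beta Q^5N_\tau)$. This follows from (A.5) and the bounds on the differences of $p_t$ and $c_t$. Apply Lemma A.1 to these sequences, and sum with the weights $|r_i|$. The second-order terms of the regularizer total $O(\eta Q^4N_\tau^2)$. We obtain

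$$
E_\tau-E_0\ge\sum_{t<\tau}\Big[\eta\langle\bar F_t,p_{t+1}\rangle+(c_{t+1}-c_t)\langle\nabla G(\theta_t),\tilde Z\rangle\Big]-O(\beta Q^6)N_\tau^2 .
$$

By (A.7), replacing $\bar F_t$ with $F_t$ costs $O(Q^{-6})N_\tau^2$ in total. Now use (A.3), (A.6) and $N_t\le N_{t+1}$ to get

$$
E_\tau-E_0\ge\sum_{t<\tau}\Big[\eta\|p_{t+1}\|^2-(a_t-a_{t+1})N_{t+1}\Big]-O(Q^{-6})N_\tau^2 .
$$

Substitute (A.11). The terms involving $a_t$ telescope, because

$$
a_t(N_{t+1}-N_t)-(a_t-a_{t+1})N_{t+1}=a_{t+1}N_{t+1}-a_tN_t .
$$

By (A.4), $E_0-\psi(N_0)-aN_0\ge\kappa N_0^2$. Hence

$$
E_\tau-\psi(N_\tau)-a_\tau N_\tau\ge\kappa N_0^2+\tfrac\nu4(N_\tau^2-N_0^2)-O(Q^{-6})N_\tau^2 .
$$

The right side is nonnegative, since $\kappa\ge\nu=Q^{-3}/20$. This proves (A.8) at time $\tau$.

Inequality (A.10) therefore holds throughout the epoch. It gives $N_T\ge e^{\kappa\eta T/2}N_0=e^{Q^2/40}N_0>4Q$, a contradiction. ∎

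## B Missing Proofs in Section 3

Let $\bar\gamma\le1$ be the supremum of $\gamma(\Theta)$ over nets with any number of branches. We first compare it with the fully connected benchmark, by applying Maurey's sampling argument one layer at a time.

**Lemma B.1.** *In the setting of Theorem 3.1, $\bar\gamma\ge\gamma_q^\star-\delta$.*

*Proof.* An ordinary depth-$q$ net with hidden widths at most $b$ and norm product $P$ can be written as a branch with $\|\theta\|^2/2=P$. To do so, rescale the first matrix to norm $\sqrt P$ and the others to norm $\sqrt{P/(q-1)}$.

For $q=2$, treat each neuron as a branch. Cauchy–Schwarz gives $\sum_j|w_j|\|u_j\|\le\|W_2\|\|W_1\|$, so $\bar\gamma\ge\gamma_2^\star$.

For $q\ge3$, take a net $g$ whose matrices all have norm $1$. In one hidden layer, let $u_j$ and $v_j$ be the incoming and outgoing weights of unit $j$. Sample $b$ units independently with probabilities $p_j=(\|u_j\|^2+\|v_j\|^2)/2$. Multiply both weight vectors of each sampled unit by $(bp_j)^{-1/2}$. The squared norms of the two new matrices sum to $2$, so the norm product remains at most $1$.

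Fix an input in the unit ball, and let $o_j$ be the original output of unit $j$, so that $\sum_jo_j^2\le1$. The new pre-activation of the next layer is unbiased. Its mean squared error is at most

$$
\frac1b\sum_{j:\,p_j>0}\frac{\|v_j\|^2o_j^2}{p_j}\le\frac2b .
$$

The remaining layers are $1$-Lipschitz, so the output changes by at most $\sqrt{2/b}$ in expectation.

The new net is a net with unit-norm matrices, multiplied by a factor of at most $1$. We can therefore repeat the procedure in each hidden layer. The result is a random width-$b$ net $\hat g$ with norm product at most $1$ and

$$
\mathbb E|\hat g(x_i)-g(x_i)|\le(q-1)\sqrt{2/b}\le\delta .
$$

An average of independent copies of $\hat g$ is a multi-branch net with $A\le1$. By the law of large numbers, its $n$ outputs converge to $\mathbb E\hat g(x_i)$. Taking the supremum over $g$ proves the lemma. ∎

*Proof of Theorem 3.1.* Put $g=\bar\gamma-\delta$. By Lemma B.1, $2\delta<g\le1$, and it suffices to show that $\gamma(\Theta)\ge g-2\delta$.

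Fix $s>0$. Take a comparator of margin $\gamma'>\delta$, and scale it so that $A(\Theta')=s/(\gamma'-\delta)$. All its signed outputs are then at least $s$, even after the perturbation in the definition of $L_\delta^\star$. Both losses are decreasing in the signed outputs. Letting $\gamma'\to\bar\gamma$ gives

$$
L_\delta^\star\le R(sy)+\lambda s/g, \tag{B.1}
$$

where $y$ is the vector of labels. Assume that the conclusion of Theorem 2.2 holds. Write $A=A(\Theta)$ and $\mu=\min_iy_if(x_i;\Theta)$.

*(i)* The loss satisfies $R(f(\Theta))\ge\phi(1-\mu)$ and $R(y)=\delta^2$. Taking $s=1$ in (B.1) gives

$$
\phi(1-\mu)+\delta A\le\delta B,\qquad\text{where }B=2\delta+1/g.
$$

Here $\delta B<1$. It follows that $A\le B$ and $\mu\ge1-\delta B+\delta A>0$. In particular $A>0$, and

$$
\frac\mu A\ge\frac{1-\delta B}B+\delta=\frac1B=\frac{g}{1+2\delta g}\ge g-2\delta .
$$

*(ii)* Take $s=\log(1/\lambda)$, so that $R(sy)\le\lambda$. Then (B.1) gives $L(\Theta)\le\lambda B$, where $B=(s+2)/g$. Hence $A\le B$ and $\log(1+e^{-\mu})\le n\lambda B$.

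For large $C'$, we have $\log(2nB)\le\delta s$ and $2\le\delta s$. In particular $n\lambda B\le1$, so $e^{-\mu}\le2n\lambda B\le e^{-(1-\delta)s}$. Therefore

$$
\frac\mu A\ge\frac{(1-\delta)s\,g}{s+2}\ge(1-\delta)^2g\ge g-2\delta .
$$

This proves both cases. ∎

*Proof of Corollary 3.2.* Consider depth-$q$ ReLU nets on the unit ball whose layers have Frobenius norm at most $1$. By Theorem 1 of [GRS18], their Rademacher complexity is at most $\mathfrak R=(\sqrt{2q\log2}+1)/\sqrt n$. The same bound holds for their convex hull, which contains $f/A$.

We use the standard margin bound [KP02] at a fixed level $\gamma_0>0$. With probability at least $1-\vartheta$, every function in the class whose training margin is at least $\gamma_0$ has test error $O(\mathfrak R/\gamma_0+\sqrt{\log(1/\vartheta)/n})$. The sample has $\gamma_q^\star\ge\gamma$, so Theorem 3.1 lets us take $\gamma_0=\gamma/2$. ∎

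## C Missing Proof in Section 4

*Proof of Theorem 4.2.* Take a formula with $M$ clauses, each with three literals, allowing repetition. Put $s=6M$ and $\alpha=\alpha_0/108$.

**The subspace.** Give each clause six coordinates $(\ell_1,\ell_2,\ell_3,t,v,v')$ in $\mathbb R^s$. Let $\mathcal S$ be the subspace defined by the following linear conditions.

- Each Boolean variable has a single real value. A coordinate $\ell_j$ equals that value or its negative, according to the sign of its literal.
- The coordinate $t$ is the same in all clauses.
- Every clause satisfies $\ell_1+\ell_2+\ell_3=t+v+v'$.

If the formula is satisfiable, then $\mathcal S$ contains a vector $\xi\in\{-1,1\}^s$. To see this, use the satisfying assignment and set $t=1$. Each literal sum lies in $\{-1,1,3\}$, so suitable signs $v,v'$ exist.

Now suppose that every assignment falsifies at least $\alpha_0M$ clauses. Let $u\in\mathcal S$ have $\|u\|^2=s$. Negating $u$ if necessary, assume that $t\ge0$. Declare a variable true when its real value is positive. In a falsified clause all $\ell_j\le0$, so

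$$
|\ell_1|+|\ell_2|+|\ell_3|+|t|\le|v|+|v'|.
$$

At least one of these six magnitudes must therefore differ from $1$ by $1/3$ or more. Hence

$$
2s-2\|u\|_1=\sum_i(|u_i|-1)^2\ge\alpha_0M/9 .
$$

By homogeneity, it follows that

$$
\|u\|_1\le(1-\alpha)\sqrt s\,\|u\|\qquad\text{for all }u\in\mathcal S. \tag{C.1}
$$

**The data.** Regard $\mathcal S$ as a subspace of $\mathbb R^{s+1}$, and let $\Pi$ be the orthogonal projection onto it. This matrix is rational and computable in polynomial time. Label the $2s$ points $\pm\Pi e_1,\dots,\pm\Pi e_s$ by $+1$, and label $e_{s+1}$ by $-1$.

In the satisfiable case, the net $\phi(\xi^\top x)+\phi(-\xi^\top x)-\phi(e_{s+1}^\top x)$ has signed output $1$ at every point. Balancing its weights gives $A=2\sqrt s+1$. So $\gamma_2^\star\ge1/(2\sqrt s+1)$.

In the other case, (C.1) bounds the average output of any two-layer net on the positive points:

$$
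\frac1{2s}\sum_jw_j\|\Pi u_j\|_1\le\frac{1-\alpha}{2\sqrt s}\sum_j|w_j|\|u_j\|\le\frac{1-\alpha}{2\sqrt s}A(\Theta).
$$

So no net has margin above $(1-\alpha)/(2\sqrt s)$.

**The reduction.** Choose a rational $\delta$ between $\alpha/(16\sqrt s)$ and $\alpha/(8\sqrt s)$. Run the supposed algorithm up to its time bound. Accept exactly when it outputs a net of margin greater than $(1-\alpha)/(2\sqrt s)$.

For large $M$, this procedure distinguishes the two cases. Since $1/\delta^2=O(M/\alpha^2)$, it takes time $2^{O(cM/\alpha^2)}\mathrm{poly}(M)$, including the final check. For small enough $c$, this contradicts Assumption 4.1. ∎
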